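# Reduced rank empirical likelihood with non-smooth criterion functions: A short proof by least squares

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asymptotic normality; Empirical likelihood; Quantile regression; Rank test

## Abstract

A short proof is given of the asymptotic normality of the rank-constrained maximum empirical likelihood estimator of Feng, Lian and Zhu, and of the chi-squared limit of the associated rank test. The estimating functions may be discontinuous and unbounded. It is assumed that the fitted rank is the true rank, that standard local moment and equicontinuity conditions hold, and that either the estimator is consistent or a global identification condition holds. The proof rests on a deterministic two-sided bound for the empirical likelihood ratio, obtained by regressing the constant 1 on the estimating functions. Neither the Lagrange multiplier equation nor the theory of over-parametrized models is needed.

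## 1. Introduction

Reduced rank regression goes back to Anderson (1951). A response $\mathbf y\in R^q$ is related to a predictor $\mathbf x\in R^p$ through
$$
\mathbf y=\boldsymbol\alpha+\mathbf B^{T}\mathbf x+\mathbf e,\qquad \operatorname{rank}(\mathbf B)\le r<\min(p,q). \tag{1}
$$
The constraint leaves $r(p+q-r)$ free coefficients out of $pq$, and Anderson (1999) quantified the resulting gain in efficiency. Feng et al. (2016) extended the method to general, possibly non-smooth estimating equations, including those of quantile regression, by maximizing empirical likelihood under the rank constraint. Their main result is the asymptotic normality of this maximum empirical likelihood estimator (MELE). Their argument represents the likelihood through an implicitly defined Lagrange multiplier and uses the general theory of over-parametrized models (see Shapiro, 1986).

The multiplier accounts for much of the work in proofs of this kind. One shows that it exists, bounds it, expands it and substitutes the expansion into the likelihood (Owen, 1990; Qin and Lawless, 1994). The expansion is local, so a further argument must place the estimator where it is valid. Non-smooth estimating functions were treated by Molanes Lopez et al. (2009), Parente and Smith (2011) and Peng and Schick (2018).

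Some of these steps have known shortcuts, and we draw on them. Newey and Smith (2004) localized the estimator by inserting a trial multiplier, a device that Liang and Chen (2023) also used for global consistency. Namkoong (2026), following Duchi et al. (2021), obtained the local quadratic approximation for a mean by working with the weights, starting from the least squares weights of Euclidean likelihood (Owen, 2001). Peng and Schick (2013) gave deterministic error bounds for that approximation, derived through the multiplier under a smallness condition. Related bounds arise in the analysis of self-concordant functions (Bach, 2010; Owen, 2013).

In this paper, a single least squares fit supplies both the trial multiplier and the trial weights. This gives a two-sided inequality whose lower half holds for every sample and every parameter value. Feasibility, consistency, the root-$n$ rate and the quadratic approximation all follow from it. The proof ends with Pythagoras' theorem, as in Chernoff (1954) and Pakes and Pollard (1989). Beyond the assumptions, the only limit theorems it uses are the law of large numbers and the central limit theorem.

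Section 2 states the theorem and the inequality. Section 3 gives sufficient conditions for mean and quantile regression, and Section 4 is a brief discussion. The assumptions and all proofs are in Appendix A.

## 2. Empirical likelihood under a rank constraint

Let $\mathbf z_1,\dots,\mathbf z_n$ be i.i.d. The parameter is $\boldsymbol\theta=(\boldsymbol\alpha^T,\operatorname{vec}(\mathbf B)^T)^T\in\Theta\subset R^d$, where $\boldsymbol\alpha\in R^l$, $\mathbf B\in R^{p\times q}$ and $d=l+pq$. Its true value satisfies $E\mathbf g(\mathbf z,\boldsymbol\theta_0)=\mathbf 0$, where $\mathbf g$ has $m\ge d$ components. Write
$$
\mathbf g_i=\mathbf g(\mathbf z_i,\boldsymbol\theta),\qquad \bar{\mathbf g}=\frac1n\sum_i\mathbf g_i,\qquad \mathbf S=\frac1n\sum_i\mathbf g_i\mathbf g_i^T,
$$
showing the argument $\boldsymbol\theta$ when necessary. Define
$$
L(\boldsymbol\theta)=-2\log\sup\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\mathbf g_i=\mathbf 0\Big\},
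$$
with $L=\infty$ if no weights are feasible.

Let $\Theta_r=\{\boldsymbol\theta\in\Theta:\operatorname{rank}(\mathbf B)\le r\}$. A reduced rank MELE is any estimator $\hat{\boldsymbol\theta}\in\Theta_r$ such that
$$
L(\hat{\boldsymbol\theta})\le\inf\{L(\boldsymbol\theta):\boldsymbol\theta\in\Theta_r,\ \|\boldsymbol\theta-\boldsymbol\theta_0\|\le\rho_n\}+o_p(1) \tag{2}
$$
for some $\rho_n\in(0,\infty]$ with $\sqrt n\rho_n\to\infty$. The choice $\rho_n=\infty$ covers the global maximizer, and $\rho_n=n^{-1/3}$ covers local maximizers in the sense of Qin and Lawless (1994). An unconstrained MELE $\tilde{\boldsymbol\theta}$ is defined in the same way with $\Theta$ in place of $\Theta_r$.

In the notation of Feng et al. (2016), let
$$
\mathbf V_{11}=E\,\mathbf g(\mathbf z,\boldsymbol\theta_0)\mathbf g(\mathbf z,\boldsymbol\theta_0)^T,\qquad
\mathbf V_{12}=-\frac{\partial}{\partial\boldsymbol\theta^T}E\,\mathbf g(\mathbf z,\boldsymbol\theta)\Big|_{\boldsymbol\theta_0}.
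$$
Factor $\mathbf B_0=\mathbf D_0\mathbf A_0^T$, where both factors have $r$ columns, and put
$$
\boldsymbol\Delta=\begin{pmatrix}\mathbf I_l&\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf A_0\otimes\mathbf I_p&\mathbf I_q\otimes\mathbf D_0\end{pmatrix},\qquad
\boldsymbol\Sigma=\boldsymbol\Delta\big(\boldsymbol\Delta^T\mathbf V_{12}^T\mathbf V_{11}^{-1}\mathbf V_{12}\boldsymbol\Delta\big)^{+}\boldsymbol\Delta^T .
$$
Here $\boldsymbol\Delta$ is the Jacobian of the parametrization $\mathbf B=\mathbf D\mathbf A^T$, and $+$ denotes the Moore–Penrose inverse.

The assumptions, listed in Appendix A, require full rank of $\mathbf V_{11}$ and $\mathbf V_{12}$ (A1), locally stable second moments with no dominant observation (A2), local control of the empirical process (A3), and either consistency or a global identification condition (A4).

**Theorem 1.** *Suppose that $\operatorname{rank}(\mathbf B_0)=r$ and that (A1)–(A4) hold.*

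*(i) The reduced rank MELE satisfies*
$$
\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)=\boldsymbol\Sigma\mathbf V_{12}^T\mathbf V_{11}^{-1}\sqrt n\,\bar{\mathbf g}(\boldsymbol\theta_0)+o_p(1)\ \xrightarrow{d}\ N(\mathbf 0,\boldsymbol\Sigma).
$$

*(ii) With $s=l+r(p+q-r)$, we have $L(\hat{\boldsymbol\theta})\xrightarrow{d}\chi^2_{m-s}$. If (A4) also holds for $\tilde{\boldsymbol\theta}$ and $\Theta$, then*
$$
L(\hat{\boldsymbol\theta})-L(\tilde{\boldsymbol\theta})\xrightarrow{d}\chi^2_{(p-r)(q-r)}.
$$

**Remark 1.** The text of Feng et al. (2016) available to us ends before the formal statement of their theorem and omits the supplement containing their assumptions. We have therefore formulated Theorem 1 from their setting and their description of the results, and have not compared the two lists of assumptions verbatim. Our assumptions follow from the customary ones in this literature: a bounded or square integrable envelope, smooth population moments with $\mathbf V_{11}$ and $\mathbf V_{12}$ of full rank, a uniform law of large numbers for $\mathbf S$, stochastic equicontinuity, and consistency.

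The proof rests on the following inequality, which involves no probability.

**Lemma 1.** *Let $\mathbf g_1,\dots,\mathbf g_n\in R^m$ be arbitrary. Let $f_1,\dots,f_n$ be the fitted values in the least squares regression of the constant $1$ on $\mathbf g_i$, without intercept. Put $Q=\sum_if_i^2$ and $\eta=\max_i|f_i|$. Then*
$$
\frac{Q}{1+\eta}\ \le\ L\ \le\ \frac{Q}{1-\eta}, \tag{3}
$$
*where the lower bound always holds and the upper bound holds if $\eta<1$. Moreover, in all cases,*
$$
\Big\|\sum_i\mathbf g_i\Big\|\le(1+L)\Big(\sum_i\|\mathbf g_i\|^2\Big)^{1/2}. \tag{4}
$$

When $\mathbf S$ is invertible, $f_i=\bar{\mathbf g}^T\mathbf S^{-1}\mathbf g_i$, and $Q=n\bar{\mathbf g}^T\mathbf S^{-1}\bar{\mathbf g}$ is the usual quadratic approximation to $L$.

The efficiency of the MELE follows from the form of $\boldsymbol\Sigma$.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that an estimator satisfies $\sqrt n(\check{\boldsymbol\theta}-\boldsymbol\theta_0)=\mathbf K\sqrt n\,\bar{\mathbf g}(\boldsymbol\theta_0)+o_p(1)$ for a fixed matrix $\mathbf K$ with $\mathbf K\mathbf V_{12}\boldsymbol\Delta=\boldsymbol\Delta$. Then its asymptotic covariance satisfies $\mathbf K\mathbf V_{11}\mathbf K^T\succeq\boldsymbol\Sigma$.*

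This covers a consistent unconstrained MELE. By the chain rule, it also covers the image of that estimator under any map that is differentiable at $\boldsymbol\theta_0$ and fixes the points of $\Theta_r$, such as truncation of the singular value decomposition.

## 3. Mean regression and quantile regression

Take $l=q$ and $\Theta=R^d$. Let $\mathbf w=(1,\mathbf x^T)^T$ and $\boldsymbol\gamma_k=(\alpha_k,\boldsymbol\beta_k^T)^T$, where $\boldsymbol\beta_k$ is the $k$th column of $\mathbf B$. Let $\mathbf e$ be the error in (1) at the true parameter. In this section the coordinates of $\boldsymbol\theta$ are listed in the order $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_q$.

**Proposition 1.** *Suppose that $\mathbf V_{11}$ is finite and positive definite. Then (A1)–(A3) and (A4)(b) hold, the last on all of $R^d$, in each of the following cases.*

*(a) Mean regression. The blocks of $\mathbf g$ are $\mathbf w(y_k-\mathbf w^T\boldsymbol\gamma_k)$, $k=1,\dots,q$. Further, $E\mathbf w\mathbf e^T=\mathbf 0$, $E\|\mathbf x\|^4<\infty$, and $\mathbf C=E\mathbf w\mathbf w^T$ is positive definite. In this case $\mathbf V_{12}=\mathbf I_q\otimes\mathbf C$.*

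*(b) Quantile regression. The blocks of $\mathbf g$ are $\mathbf w(\tau-I\{y_k\le\mathbf w^T\boldsymbol\gamma_k\})$. Further, $P(e_k\le0\mid\mathbf x)=\tau$ and $E\|\mathbf x\|^2<\infty$. Each $e_k$ has a conditional density $\pi_k(t\mid\mathbf x)$ that is uniformly bounded and continuous at $t=0$, and $\mathbf H_k=E\{\pi_k(0\mid\mathbf x)\mathbf w\mathbf w^T\}$ is positive definite. In this case $\mathbf V_{12}=\operatorname{diag}(\mathbf H_1,\dots,\mathbf H_q)$.*

In both cases, if $\operatorname{rank}(\mathbf B_0)=r$, Theorem 1 applies to the global MELE without assuming compactness or consistency.

## 4. Discussion

The proof uses the definition of empirical likelihood only through Lemma 1. The lemma compares $L$ and $Q$ at one parameter value at a time, so smoothness of $\mathbf g$ plays no part in it. Its lower bound is unconditional, so it can be applied at $\hat{\boldsymbol\theta}$ before anything is known about that estimator.

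The condition $\operatorname{rank}(\mathbf B_0)=r$ is used only to replace $\Theta_r$ by a linear space near $\boldsymbol\theta_0$. It is also the condition under which the Jacobian of $\mathbf D\mathbf A^T$ has locally constant rank, as the theory of over-parametrized models requires. When the true rank is smaller, rank statistics generally have nonstandard limits (Chen and Fang, 2019), and we make no claim for that case.

## Appendix A. Assumptions and proofs

### A.1. Assumptions

Let $\boldsymbol\mu(\boldsymbol\theta)=E\mathbf g(\mathbf z,\boldsymbol\theta)$ and $\boldsymbol\nu_n=\sqrt n(\bar{\mathbf g}-\boldsymbol\mu)$. "Locally uniformly" means uniformly over $\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\delta_n$, for every sequence $\delta_n\to0$. Such statements can be evaluated at any consistent estimator. Estimators are taken to be measurable, and suprema are understood in outer probability.

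**(A1)** The point $\boldsymbol\theta_0$ is interior to $\Theta$, $\boldsymbol\mu(\boldsymbol\theta_0)=\mathbf 0$, and $\boldsymbol\mu$ is differentiable at $\boldsymbol\theta_0$. The matrix $\mathbf V_{12}$ has rank $d$, and $\mathbf V_{11}$ is finite and positive definite.

**(A2)** Locally uniformly, $\mathbf S(\boldsymbol\theta)=\mathbf V_{11}+o_p(1)$ and $\max_i\|\mathbf g_i(\boldsymbol\theta)\|=o_p(\sqrt n)$.

**(A3)** Locally uniformly, $\|\boldsymbol\nu_n(\boldsymbol\theta)\|\le O_p(1)+o_p(1)\sqrt n\|\boldsymbol\theta-\boldsymbol\theta_0\|$. For each fixed $K$, $\boldsymbol\nu_n(\boldsymbol\theta)=\boldsymbol\nu_n(\boldsymbol\theta_0)+o_p(1)$ uniformly over $\|\boldsymbol\theta-\boldsymbol\theta_0\|\le K/\sqrt n$.

**(A4)** One of the following holds.

(a) $\hat{\boldsymbol\theta}\to\boldsymbol\theta_0$ in probability.

(b) There are functions $\kappa(\boldsymbol\theta)>0$ and $F(\mathbf z)$, with $EF(\mathbf z)<\infty$, such that, with $\boldsymbol\theta$ ranging over $\Theta_r$,
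$$
\frac{\|\mathbf g(\mathbf z,\boldsymbol\theta)\|}{\kappa(\boldsymbol\theta)}\le F(\mathbf z),\qquad
\sup_{\boldsymbol\theta}\frac{\|\bar{\mathbf g}-\boldsymbol\mu\|}{\kappa}=o_p(1),\qquad
\inf_{\|\boldsymbol\theta-\boldsymbol\theta_0\|\ge\epsilon}\frac{\|\boldsymbol\mu\|}{\kappa}>0\ \text{ for all }\epsilon>0.
$$

The scale function $\kappa$ accommodates unbounded parameter sets, as in Huber (1967) and Liang and Chen (2023).

### A.2. Proof of Lemma 1

We have $f_i=\mathbf b^T\mathbf g_i$ for some $\mathbf b$. The normal equations are $\sum_i(1-f_i)\mathbf g_i=\mathbf 0$, and multiplying by $\mathbf b^T$ gives $\sum_if_i=Q$. Both bounds use
$$
2\log(1+x)=2x-\int_0^x\frac{2t}{1+t}\,dt\ \ge\ 2x-\frac{x^2}{c},\qquad 0<c\le\min(1,1+x). \tag{5}
$$

Take $c=1/(1+\eta)$, so that $1+cf_i\ge c$. Any feasible weights satisfy $\sum_ip_i(1+cf_i)=1$. By the arithmetic–geometric mean inequality, $\prod_inp_i(1+cf_i)\le1$. Hence
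$$
L\ge2\sum_i\log(1+cf_i)\ge2cQ-cQ=\frac{Q}{1+\eta}.
$$

If $\eta<1$, the normalized residuals $p_i=(1-f_i)/(n-Q)$ are feasible. By (5) with $c=1-\eta$,
$$
L\le2n\log(1-Q/n)-2\sum_i\log(1-f_i)\le-2Q+2Q+\frac{Q}{1-\eta}.
$$

Finally, $\eta\le\sqrt Q$, so $L\ge Q/(1+\sqrt Q)\ge\sqrt Q-1$. The Cauchy–Schwarz inequality applied to $\sum_i\mathbf g_i=\sum_if_i\mathbf g_i$ now gives (4). ∎

### A.3. Proof of Theorem 1

Replacing $\mathbf g$ by $\mathbf V_{11}^{-1/2}\mathbf g$ preserves $L$, the assumptions and the assertions, so we take $\mathbf V_{11}=\mathbf I$. Then $\mathbf Z=\sqrt n\,\bar{\mathbf g}(\boldsymbol\theta_0)\xrightarrow{d}N(\mathbf 0,\mathbf I_m)$.

*Step 1: the local approximation.* Let $\mathbf h=O_p(1)$ be any random sequence, and evaluate all quantities at $\boldsymbol\theta_0+\mathbf h/\sqrt n$. By (A1) and (A3), $\sqrt n\,\bar{\mathbf g}=\mathbf Z-\mathbf V_{12}\mathbf h+o_p(1)$. By (A2), $Q=n\|\bar{\mathbf g}\|^2+o_p(1)$ and $\eta=\max_i|\bar{\mathbf g}^T\mathbf S^{-1}\mathbf g_i|=o_p(1)$. Thus (3) gives
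$$
L(\boldsymbol\theta_0+\mathbf h/\sqrt n)=\|\mathbf Z-\mathbf V_{12}\mathbf h\|^2+o_p(1). \tag{6}
$$

*Step 2: the rate.* By (2) and (6), $L(\hat{\boldsymbol\theta})\le L(\boldsymbol\theta_0)+o_p(1)=O_p(1)$. Hence (4) gives
$$
\|\bar{\mathbf g}(\hat{\boldsymbol\theta})\|\le O_p(n^{-1})\Big(\sum_i\|\mathbf g_i(\hat{\boldsymbol\theta})\|^2\Big)^{1/2}. \tag{7}
$$
Under (A4)(b), integrability of $F$ yields $\sum_iF(\mathbf z_i)^2\le\max_iF(\mathbf z_i)\sum_iF(\mathbf z_i)=o_p(n^2)$. Dividing (7) by $\kappa(\hat{\boldsymbol\theta})$ shows that $\bar{\mathbf g}/\kappa$, and therefore $\boldsymbol\mu/\kappa$, is $o_p(1)$ at $\hat{\boldsymbol\theta}$. So $\hat{\boldsymbol\theta}$ is consistent under either form of (A4).

By (A2), the sum in (7) is then $O_p(n)$, so $\sqrt n\,\bar{\mathbf g}(\hat{\boldsymbol\theta})=O_p(1)$. Put $\hat{\mathbf h}=\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)$. By (A1) and (A3),
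$$
\mathbf V_{12}\hat{\mathbf h}=\boldsymbol\nu_n(\hat{\boldsymbol\theta})-\sqrt n\,\bar{\mathbf g}(\hat{\boldsymbol\theta})+o_p(\|\hat{\mathbf h}\|)=O_p(1)+o_p(\|\hat{\mathbf h}\|).
$$
Since $\mathbf V_{12}$ is injective, $\hat{\mathbf h}=O_p(1)$.

*Step 3: the constraint.* Append columns to $\mathbf D_0$ and $\mathbf A_0$ to obtain invertible matrices $\mathbf M$ and $\mathbf N$, and write
$$
\mathbf B=\mathbf M\begin{pmatrix}\mathbf I_r+\mathbf E_{11}&\mathbf E_{12}\\ \mathbf E_{21}&\mathbf E_{22}\end{pmatrix}\mathbf N^T .
$$
Let $\mathcal T$ be the column space of $\boldsymbol\Delta$. Its elements have an arbitrary $\boldsymbol\alpha$-part and a matrix part of the form $\mathbf U\mathbf A_0^T+\mathbf D_0\mathbf W^T$. So $\boldsymbol\theta_0+\mathcal T$ is given by $\mathbf E_{22}=\mathbf 0$, and $\dim\mathcal T=s$. Near $\boldsymbol\theta_0$, the set $\Theta_r$ is given by the vanishing of the Schur complement, that is, by
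$$
\mathbf E_{22}=\mathbf E_{21}(\mathbf I_r+\mathbf E_{11})^{-1}\mathbf E_{12}.
$$
We can therefore pass from either set to the other by changing $\mathbf E_{22}$ by $O(\|\boldsymbol\theta-\boldsymbol\theta_0\|^2)$.

*Step 4: projection.* The matrix $\mathbf P=\mathbf V_{12}\boldsymbol\Sigma\mathbf V_{12}^T$ is the orthogonal projection onto $\mathbf V_{12}\mathcal T$ and has rank $s$. Put $\mathbf h^*=\boldsymbol\Sigma\mathbf V_{12}^T\mathbf Z\in\mathcal T$, so that $\mathbf V_{12}\mathbf h^*=\mathbf P\mathbf Z$.

By Steps 2 and 3, $\hat{\mathbf h}$ lies within $o_p(1)$ of $\mathcal T$. Step 3 also gives, with probability tending to one, a point $\boldsymbol\theta^*\in\Theta_r$ with $\sqrt n(\boldsymbol\theta^*-\boldsymbol\theta_0)=\mathbf h^*+o_p(1)$. By (6) and Pythagoras' theorem,
$$
\begin{aligned}
L(\hat{\boldsymbol\theta})&=\|(\mathbf I-\mathbf P)\mathbf Z\|^2+\|\mathbf V_{12}(\hat{\mathbf h}-\mathbf h^*)\|^2+o_p(1),\\
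L(\boldsymbol\theta^*)&=\|(\mathbf I-\mathbf P)\mathbf Z\|^2+o_p(1).
\end{aligned}
$$
By (2), $L(\hat{\boldsymbol\theta})\le L(\boldsymbol\theta^*)+o_p(1)$, which forces $\hat{\mathbf h}=\mathbf h^*+o_p(1)$. Since $\boldsymbol\Sigma\mathbf V_{12}^T\mathbf V_{12}\boldsymbol\Sigma=\boldsymbol\Sigma$, this proves (i). It also gives $L(\hat{\boldsymbol\theta})=\|(\mathbf I-\mathbf P)\mathbf Z\|^2+o_p(1)\xrightarrow{d}\chi^2_{m-s}$.

The same argument applies to $\tilde{\boldsymbol\theta}$, with $\boldsymbol\Delta=\mathbf I_d$ and without Step 3. It gives $L(\tilde{\boldsymbol\theta})=\|(\mathbf I-\mathbf P_1)\mathbf Z\|^2+o_p(1)$, where $\mathbf P_1$ projects onto $\mathbf V_{12}R^d\supset\mathbf V_{12}\mathcal T$. Hence
$$
L(\hat{\boldsymbol\theta})-L(\tilde{\boldsymbol\theta})=\|(\mathbf P_1-\mathbf P)\mathbf Z\|^2+o_p(1).
$$
As $\mathbf P_1-\mathbf P$ is an orthogonal projection of rank $d-s=(p-r)(q-r)$, (ii) follows. ∎

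**Remark 2.** The multiplier was not needed, but its limit is easily recovered. Keep $\mathbf V_{11}=\mathbf I$, and write the optimal weights at $\hat{\boldsymbol\theta}$ in the usual form $a_i=np_i=1/(1+\hat{\boldsymbol\lambda}^T\mathbf g_i)$. The terms of $L=2\sum_i(a_i-1-\log a_i)$ are nonnegative, so $a_i\ge e^{-1-L/2}$. Also,
$$
\bar{\mathbf g}=\frac1n\sum_i(1-a_i)\mathbf g_i=\Big(\frac1n\sum_ia_i\mathbf g_i\mathbf g_i^T\Big)\hat{\boldsymbol\lambda}.
$$
By Step 2 and (A2), $\hat{\boldsymbol\lambda}=O_p(n^{-1/2})$, and hence $\max_i|a_i-1|=o_p(1)$. The same identity then gives $\sqrt n\hat{\boldsymbol\lambda}=(\mathbf I-\mathbf P)\mathbf Z+o_p(1)$, which is asymptotically normal and asymptotically independent of $\hat{\mathbf h}$.

### A.4. Proof of Corollary 1

Again take $\mathbf V_{11}=\mathbf I$. The condition on $\mathbf K$ gives $\mathbf K\mathbf P=\boldsymbol\Sigma\mathbf V_{12}^T$. Therefore $\mathbf K\mathbf K^T\succeq(\mathbf K\mathbf P)(\mathbf K\mathbf P)^T=\boldsymbol\Sigma$. ∎

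### A.5. Proof of Proposition 1

Both statements in (A2) hold at $\boldsymbol\theta_0$ because $\mathbf V_{11}$ is finite. By the Markov and Cauchy–Schwarz inequalities, they hold locally uniformly provided that
$$
E\sup_{\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\delta}\|\mathbf g(\mathbf z,\boldsymbol\theta)-\mathbf g(\mathbf z,\boldsymbol\theta_0)\|^2\to0\qquad\text{as }\delta\to0. \tag{8}
$$

(a) Here $\mathbf g(\mathbf z,\boldsymbol\theta)=\mathbf g(\mathbf z,\boldsymbol\theta_0)-(\mathbf I_q\otimes\mathbf w\mathbf w^T)(\boldsymbol\theta-\boldsymbol\theta_0)$. This gives (A1) and bounds the expectation in (8) by $\delta^2E\|\mathbf w\|^4$. By the law of large numbers for $\mathbf w\mathbf w^T$,
$$
\|\boldsymbol\nu_n(\boldsymbol\theta)-\boldsymbol\nu_n(\boldsymbol\theta_0)\|\le o_p(1)\sqrt n\|\boldsymbol\theta-\boldsymbol\theta_0\|
$$
uniformly on $R^d$, so (A3) holds. Since $\boldsymbol\mu(\boldsymbol\theta)=-\mathbf V_{12}(\boldsymbol\theta-\boldsymbol\theta_0)$, (A4)(b) holds with $\kappa=1+\|\boldsymbol\theta-\boldsymbol\theta_0\|$ and $F=\|\mathbf g(\mathbf z,\boldsymbol\theta_0)\|+\|\mathbf w\|^2$.

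(b) For $\mathbf v=(\mathbf v_1^T,\dots,\mathbf v_q^T)^T$, the $k$th block of $\boldsymbol\mu(\boldsymbol\theta_0+\mathbf v)$ is
$$
-E\Big\{\mathbf w\int_0^{\mathbf w^T\mathbf v_k}\pi_k(t\mid\mathbf x)\,dt\Big\}=-\mathbf H_k\mathbf v_k+o(\|\mathbf v\|)
$$
by dominated convergence. This gives (A1). The supremum in (8) is at most $\|\mathbf w\|^2\sum_kI\{|e_k|\le\delta\|\mathbf w\|\}$, so (8) also follows by dominated convergence.

Half-spaces form a VC class, and their indicators multiplied by a fixed square integrable function form a Donsker class (van der Vaart and Wellner, 1996, Sections 2.5 and 2.6). Thus $\sup_{\boldsymbol\theta}\|\boldsymbol\nu_n(\boldsymbol\theta)\|=O_p(1)$, and $\boldsymbol\nu_n$ is asymptotically equicontinuous in the $L_2$ metric. Together with (8), this gives (A3). It also gives the first two parts of (A4)(b), with $\kappa=1$ and $F=\sqrt q\,\|\mathbf w\|$.

For the last part, let $\|\mathbf v\|=1$. The integral formula shows that $t\mapsto-\mathbf v^T\boldsymbol\mu(\boldsymbol\theta_0+t\mathbf v)$ is nondecreasing. As $t\to0$ it equals $t\,\mathbf v^T\mathbf V_{12}\mathbf v+o(t)$, uniformly in $\mathbf v$. Since $\mathbf V_{12}$ is positive definite, $\|\boldsymbol\mu\|$ is bounded away from zero outside every neighbourhood of $\boldsymbol\theta_0$. ∎

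## References

Anderson, T.W., 1951. Estimating linear restrictions on regression coefficients for multivariate normal distributions. Ann. Math. Statist. 22, 327–351.

Anderson, T.W., 1999. Asymptotic distribution of the reduced rank regression estimator under general conditions. Ann. Statist. 27, 1141–1154.

Bach, F., 2010. Self-concordant analysis for logistic regression. Electron. J. Stat. 4, 384–414.

Chen, Q., Fang, Z., 2019. Improved inference on the rank of a matrix. Quant. Econ. 10, 1787–1824.

Chernoff, H., 1954. On the distribution of the likelihood ratio. Ann. Math. Statist. 25, 573–578.

Duchi, J.C., Glynn, P.W., Namkoong, H., 2021. Statistics of robust optimization: A generalized empirical likelihood approach. Math. Oper. Res. 46, 946–969.

Feng, S., Lian, H., Zhu, F., 2016. Reduced rank regression with possibly non-smooth criterion functions: An empirical likelihood approach. Comput. Statist. Data Anal. 103, 139–150.

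Huber, P.J., 1967. The behavior of maximum likelihood estimates under nonstandard conditions. In: Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. 1, pp. 221–233.

Liang, H., Chen, J., 2023. Global consistency of empirical likelihood. arXiv:2303.16410.

Molanes Lopez, E.M., Van Keilegom, I., Veraverbeke, N., 2009. Empirical likelihood for non-smooth criterion functions. Scand. J. Stat. 36, 413–432.

Namkoong, H., 2026. Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Newey, W.K., Smith, R.J., 2004. Higher order properties of GMM and generalized empirical likelihood estimators. Econometrica 72, 219–255.

Owen, A.B., 1990. Empirical likelihood ratio confidence regions. Ann. Statist. 18, 90–120.

Owen, A.B., 2001. Empirical Likelihood. Chapman & Hall/CRC, Boca Raton.

Owen, A.B., 2013. Self-concordance for empirical likelihood. Canad. J. Statist. 41, 387–397.

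Pakes, A., Pollard, D., 1989. Simulation and the asymptotics of optimization estimators. Econometrica 57, 1027–1057.

Parente, P.M.D.C., Smith, R.J., 2011. GEL methods for nonsmooth moment indicators. Econometric Theory 27, 74–113.

Peng, H., Schick, A., 2013. Empirical likelihood approach to goodness of fit testing. Bernoulli 19, 954–981.

Peng, H., Schick, A., 2018. Maximum empirical likelihood estimation and related topics. Electron. J. Stat. 12, 2962–2994.

Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. Ann. Statist. 22, 300–325.

Shapiro, A., 1986. Asymptotic theory of overparameterized structural models. J. Amer. Statist. Assoc. 81, 142–149.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.
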